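\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\def\RR{{\mathbb R}}
\def\FF{{\mathbb F}}
\def\EE{{\mathbb E}}
\def\I{{\mathcal I}}
\def\A{{\mathcal A}}
\def\Q{{\mathcal Q}}
\def\LL{{\mathcal L}}
\def\ee{{\mathrm e}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\agr}{agr}

\title{Tight oracle bounds for robust submodular maximization\\ under matroid constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a matroid constraint must be relaxed in order to maximize the minimum of $k$ monotone submodular functions with few function calls. Known bi-criteria algorithms return a union of about $\ln k$ feasible sets, which is optimal in polynomial time. When only function calls are counted, we show that the threshold is $\ln k/\ln\ln k$, with leading constant one. Just above it, a nearly linear number of calls gives nearly optimal value. Just below it, any constant approximation needs $\exp(k^{\Omega(1/\log\log k)})$ calls, even under a cardinality constraint. More generally, the best ratio attainable with $\ell$ feasible sets and polynomially many calls is roughly $1-\exp(-\ell k^{-1/\ell})$. The same bounds govern the size of certificates of near-optimality.
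\end{abstract}

\section{Introduction}

Submodular functions are the standard way to measure coverage or information in sensor placement, experimental design and data summarization. A function $f:2^V\to\RR_+$ is \emph{submodular} if the gain $f(A+e)-f(A)$ of an element $e\notin A$ can only shrink as $A$ grows, and \emph{monotone} if this gain is never negative. When the correct model is uncertain, one wants a single selection that does well on each of $k$ candidate objectives \cite{KMGG}. This robust problem contains set cover, so its algorithms are allowed to exceed the constraint. The known ones exceed it by a factor of order $\log k$.

Evaluating an objective is often the expensive operation. Pokutta, Singh and Torrico \cite{PST} therefore reduced the number of function calls in exchange for a somewhat larger solution. They also found that most of the effort goes into proving upper bounds on the optimum. Their work raises a basic question: how large must the solution be if it is to be found, or certified, with few calls? The hardness of set cover does not answer this, because a set cover instance is determined by its singleton values.

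We answer the question by giving (a) an algorithm that makes a nearly linear number of calls and uses asymptotically fewer than $\ln k$ feasible sets, (b) a matching unconditional lower bound, and (c) the same threshold for the existence of short certificates.

\subsection{Problem Formulation}

Let $f_1,\dots,f_k:2^V\to\RR_+$ be monotone and submodular, with $k\ge2$ and $n=|V|\ge3$. Let $(V,\I)$ be a matroid without loops, whose independent sets we call \emph{feasible}. The \emph{value} of a set $S$ is $\min_i f_i(S)$, and the benchmark is
\begin{equation}\label{eq:problem}
\OPT=\max_{S\in\I}\min_{i\in[k]}f_i(S).
\end{equation}
As in \cite{PST}, the \emph{violation ratio} of $S$ is the least number of feasible sets with union $S$. Under a cardinality constraint with budget $r$ it equals $\lceil|S|/r\rceil$.

A \emph{function call} returns one number $f_i(S)$. Thus one evaluation of the averaged objective used in \cite{PST} costs $k$ calls. We work in the usual information-theoretic model: the matroid is known, and computation between calls is free. A \emph{certificate} that $\OPT<\gamma$ is a list of function values such that every instance on the same matroid that agrees with the list has optimum below $\gamma$. Its \emph{size} is the length of the list.

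\subsection{Related Work}

Krause et al.\ \cite{KMGG} obtained logarithmic violation for a cardinality constraint. Their reduction from set cover, together with \cite{Feige,DS}, shows that any positive approximation with violation $(1-\eta)\ln k$ is NP-hard. For matroids, Anari et al.\ \cite{AHNPST} obtained value $(1-\epsilon)\OPT$ with $\ln(k/\epsilon)+O(1)$ feasible sets. The algorithm of \cite{PST} uses about $\log_{2-\delta}(2k/\epsilon)$ sets and, for fixed $\delta$ and $\epsilon$, $\tilde O(nk)$ calls. The base of this logarithm can be brought close to $\ee$ by using Terao's nearly-linear query algorithm \cite{Terao} as the inner routine.

Without violation, ratio $1-1/\ee-\epsilon$ is attainable when $k$ is constant \cite{CVZ}, or small compared with a cardinality budget \cite{Udwani}. See \cite{BCK} for covering with constant $k$. For arbitrary $k$, the sketches of \cite{GHIM} give ratio $\Omega(1/(\sqrt n\log n))$ with polynomially many calls. The classical oracle lower bound \cite{NW} concerns one function. We know of no earlier algorithm with polynomially many calls, constant ratio and violation $o(\log k)$. Nor do we know of an oracle lower bound on the violation that grows with $k$ at constant accuracy.

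Our algorithm uses several known ideas. Separating heavy from light elements goes back at least to \cite{CVZ}, and multiplicative weights around a greedy routine appear in \cite{CLSS,Udwani}. Exact solution of explicit subproblems gives trade-offs of a similar shape for streaming and sublinear set cover \cite{HIMV,Assadi,IMRVY}. Those trade-offs disappear once polynomial space or polynomially many queries are allowed. Our lower bound combines a variant of the matroids of Balcan and Harvey \cite{BH}, the line--point test \cite{AS,HKSS}, and a gadget in the spirit of the set cover reductions \cite{LY,Feige}.

\subsection{Our Results and Contributions}

The algorithm works in phases. Fix a target $\gamma$ and let $\Delta_i(S)=\max\{0,\gamma-f_i(S)\}$ be the \emph{deficit} of objective $i$. A phase starts from a set $S$ and has a threshold $\theta$. For each $i$ with $\Delta_i(S)>0$ define
\[
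h_i(X)=\min\Big\{1,\frac{f_i(S\cup X)-f_i(S)}{\Delta_i(S)}\Big\},\qquad H_i=\{e\in V:h_i(\{e\})\ge\theta\}.
\]
The elements of $H_i$ are \emph{heavy} for $i$. Let $g_i(X)=h_i(X\setminus H_i)$ be the contribution of the light elements. Let $\mu_i(X)$ be $1$ if $X\cap H_i=\emptyset$ and $0$ otherwise.

If $\gamma\le\OPT$, an optimal set $O$ has $h_i(O)=1$. It either contains a heavy element or reaches the target with light ones, so
\begin{equation}\label{eq:key}
\mu_i(O)\le g_i(O).
\end{equation}
The functions $\mu_i$ are determined by singleton gains, so we can optimize them exactly without further calls. The functions $g_i$ can only be optimized approximately, but they concentrate under rounding. Algorithm~\ref{alg:phase} treats the two sides of \eqref{eq:key} with different feasible sets.

\begin{algorithm}[h]
\caption{Cover-and-Greedy Phase}\label{alg:phase}
\begin{algorithmic}[1]
\Require a set $S$, a target $\gamma$, parameters $\rho,\theta>0$ and an integer $a\ge0$.
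\Ensure a union of $a+1$ feasible sets, or \textsc{reject}.
\State $I\gets\{i:\Delta_i(S)>0\}$ and $N\gets\lceil14(\ln k)/\rho\rceil$
\State compute $H_i$ and set $w_i\gets1$ for all $i\in I$
\For{$t=1,\dots,N$}
\State $B_t\gets$ a feasible set $B$ minimizing $\sum_{i\in I}w_i\mu_i(B)$\label{line:cover}
\State $G_t\gets$ the output of threshold greedy on $\sum_{i\in I}w_ig_i$
\If{$\sum_{i\in I}w_i\mu_i(B_t)>3\sum_{i\in I}w_ig_i(G_t)$} \Return \textsc{reject}\label{line:test}
\EndIf
\State $w_i\gets w_i\,\big(1+\mu_i(B_t)/6-g_i(G_t)/2\big)$ for all $i\in I$
\EndFor
\State draw $t_1,\dots,t_a$ independently and uniformly from $[N]$
\State $R\gets$ swap rounding of $\frac1N\sum_t\mathbf 1_{G_t}$
\State \Return $X=B_{t_1}\cup\dots\cup B_{t_a}\cup R$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:phase}
Let $0<\rho\le1/3$, $u\ge1$, $a\le u$ and $\theta=\rho/(736\,u\ln(1/\rho))$. Algorithm~\ref{alg:phase} makes $O(\rho^{-1}nk\log n\log k)$ calls, and whether it rejects does not depend on its random choices. If it rejects, then $O(nk\log n)$ of the values it has seen certify that $\OPT<\gamma$. Otherwise, for every $i\in[k]$,
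\[
\Pr\big[\Delta_i(S\cup X)>(1-\theta)\Delta_i(S)\big]\le\rho^a .
\]
\end{proposition}

Each additional set $B_t$ multiplies the failure probability by $\rho$, which can be far smaller than the constant factor gained by a round of greedy. Repeating the phase and searching over $\gamma$ gives our first theorem.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. For an integer $\ell\ge2$, put
\[
q=\max\{3,k^{1/(\ell-1)}\},\qquad\lambda=\frac{c\,\ell}{q\ln^4q}.
\]
For every matroid, a randomized algorithm always returns a union of $\ell$ feasible sets of value at least $(1-\ee^{-\lambda})\OPT$. Its expected number of calls is $O\big(nk\cdot q\ell(\ell+\log\log n)\log n\log k\big)$.

Moreover, given any $\gamma>0$, it finds either such a union of value at least $(1-\ee^{-\lambda})\gamma$, or a certificate of size $O(nk\log n)$ that $\OPT<\gamma$.
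\end{theorem}

As in \cite{PST}, the number of calls does not depend on the rank. The algorithm does not run in polynomial time, and the hardness of set cover rules this out unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Its only hard steps are explicit maximum coverage problems over the matroid, as in line~\ref{line:cover}.

Our second theorem matches the first, up to an additive constant in $\ell$ and powers of $\ln q$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\ell\ge1$ and $k$ be integers with $q:=k^{1/(\ell+C)}\ge C$, and put $\alpha=1-\exp(-C\ell\ln q/q)$. For some $n$ and some cardinality constraint, the following hold for instances with $k$ objectives.
\begin{enumerate}
\item[(a)] Suppose that, whenever $\OPT=1$, an algorithm finds with probability at least $2/3$ a set of violation ratio at most $\ell$ and value larger than $\alpha$. Then it makes $(nk)^{\Omega(q\ell)}$ calls.
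\item[(b)] There is an instance in which every set of violation ratio at most $\ell$ has value at most $\alpha$, but every certificate that $\OPT<1$ has size $(nk)^{\Omega(q\ell)}$.
\item[(c)] If each objective is known in full to a separate party, then the task in (a) needs $(nk)^{\Omega(q\ell)}$ bits of communication.
\end{enumerate}
\end{theorem}

Since $q\ell=\Omega(\log k)$, these bounds are superpolynomial. By (c), richer queries to the individual objectives, such as demand queries, do not help either. For fixed $\ell\ge2$, the two theorems place the best ratio between $k^{-1/(\ell-1)}$ and $k^{-1/(\ell+C)}$, up to logarithmic factors. For a fixed ratio the threshold is sharp.

\begin{corollary}\label{cor:threshold}
Fix $\epsilon,\eta\in(0,1)$ and let $k$ be large.
\begin{enumerate}
\item[(a)] With violation ratio at most $(1+\eta)\ln k/\ln\ln k$, value $(1-\epsilon)\OPT$ is attainable with $nk\cdot\mathrm{polylog}(nk)$ expected calls, for every matroid.
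\item[(b)] With violation ratio at most $(1-\eta)\ln k/\ln\ln k$, attaining value $\epsilon\OPT$ with probability $2/3$ requires $\exp(k^{\Omega(\eta/\log\log k)})$ calls, even for a cardinality constraint and $n\le k$.
\end{enumerate}
If instead $\epsilon\le1/2$ varies with $k$ and $\ln(1/\epsilon)=o(\ln k)$, the least violation ratio at which polynomially many calls give value $(1-\epsilon)\OPT$ is
\[
(1+o(1))\,\frac{\ln k}{\ln\big(\ln k/\ln(1/\epsilon)\big)} .
\]
\end{corollary}

Section~\ref{sec:hard} describes the instances behind Theorem~\ref{thm:lower}. The proofs are in Appendix~\ref{sec:appendix}.

\section{Modeling the Hard Instances}\label{sec:hard}

The instances hide a polynomial over a finite field. At each point of the space, a solution can satisfy most objectives by committing to about $\ell$ field values. It must serve the remaining objectives with elements that describe polynomials on lines. Unless these elements agree with the committed values, some objective ignores almost all of them. By the line--point test, agreement is possible only by following a few global polynomials. We make every polynomial except the hidden one nearly worthless.

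\paragraph{Parameters.}
Fix integers $\ell\ge1$ and $m,d\ge2$, and a real number $s\ge8$. Put $y=\lfloor\ell(1+2/\ln s)\rfloor\le2\ell$ and
\[
\Lambda=3\ell\ln s,\quad\delta=\frac1{2\Lambda s},\quad\zeta=\frac{\delta}{5\Lambda},\quad\xi=\frac{\delta\zeta}{20},\quad T=\frac4\xi,\quad\sigma=\frac1{\lceil5T/\delta\rceil}.
\]
These numbers and their inverses are bounded by a fixed power of $s\ell$. Let $p$ be a prime with $(s\ell d)^{C_1/2}\le p\le(s\ell d)^{C_1}$, and let $c_0$ be the constant of the line--point test (Fact~\ref{fact:ldt}). If the absolute constant $C_1$ is large enough, then
\begin{equation}\label{eq:p}
\frac{d+1}p\le\min\Big\{\frac{\sigma^2}8,\frac{\xi^2}8,\frac{\delta}{5\Lambda T}\Big\},\qquad\Big(\frac dp\Big)^{c_0}<\xi,\qquad p\ge52\,s\ell\ln p .
\end{equation}

\paragraph{Ground set and budget.}
Let $\FF$ be the field of order $p$. Let $\Q$ be the set of polynomials on $\FF^m$ of total degree at most $d$, so $|\Q|=p^{\binom{m+d}{m}}$. Let $\LL$ be the set of affine lines in $\FF^m$. Each point lies on $\tau=(p^m-1)/(p-1)$ lines, and $|\LL|=p^{m-1}\tau$. Put $D=\lceil(\tau/p)\ln s\rceil$. There are two kinds of elements.
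\begin{itemize}
\item A \emph{line element} is a pair $(L,\pi)$, where $L\in\LL$ and $\pi:L\to\FF$ is a polynomial of degree at most $d$. We write $E$ for the set of line elements, $E_v$ for those with $v\in L$, and $E_{v,b}$ for those with $v\in L$ and $\pi(v)=b$.
\item A \emph{selector} is a triple $(v,j,b)\in\FF^m\times[D]\times\FF$.
\end{itemize}
A set is feasible if it has at most $r=|\LL|+Dp^m$ elements.

\paragraph{Hiding a polynomial.}
For $Q\in\Q$ let $C_{v,Q}=\{(L,Q|_L):L\ni v\}$, a subset of $E_{v,Q(v)}$ of size $\tau$. If $Q\ne Q'$, then $Q-Q'$ has at most $dp^{m-1}\le d\tau$ zeros. Hence, by \eqref{eq:p},
\[
|C_{v,Q}\cap C_{v,Q'}|\le\frac{d\tau}{p-1}\le\frac{\sigma^2\tau}4 .
\]
Sets that overlap this little can be made valuable or worthless independently of one another. The following lemma is a version of the construction in \cite{BH}.

\begin{lemma}\label{lem:rank}
Let $(C_Q)_{Q\in\Q}$ be subsets of size $\tau$ of a finite set $U$, with pairwise intersections of size at most $\sigma^2\tau/4$. For every $X\subseteq\Q$ there is a monotone submodular function $\psi^X:2^U\to[0,1]$ such that:
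\begin{enumerate}
\item[(i)] $\psi^X(S)\le|S|/\tau$ for all $S$;
\item[(ii)] $\psi^X(C_Q)=1$ for $Q\in X$, and $\psi^X(C_Q)\le\sigma$ for $Q\notin X$;
\item[(iii)] for each $S$, at most $2/\sigma$ indices $Q$ satisfy $\psi^{\{Q\}}(S)\ne\psi^{\emptyset}(S)$.
\end{enumerate}
\end{lemma}

An instance is specified by a set $X_v\subseteq\Q$ for each point $v$. Let $\psi_v$ be the function given by the lemma for $U=E_v$, the sets $C_{v,Q}$, and $X=X_v$. Put
\[
z_{v,b}(S)=\psi_v(S\cap E_{v,b}).
\]
The next lemma says that, if no two points share a valuable polynomial, then a small set cannot make any $z_{v,b}$ large at a typical point. Here $\EE_v$ is the average over $v\in\FF^m$.

\begin{lemma}\label{lem:sound}
If the sets $X_v$ are pairwise disjoint and $|S\cap E|\le\Lambda|\LL|$, then $\EE_v\max_b z_{v,b}(S)\le\delta$.
\end{lemma}

\paragraph{Objectives.}
Each objective accepts line elements only for certain field values. The accepted sets come from the following family.

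\begin{lemma}\label{lem:filter}
There is a family $\A$ of at most $(8s)^\ell p$ subsets of $\FF$ with the following property. For every $Y\subseteq\FF$ of size $y$ and every $z\in\RR_+^{\FF}$, some $A\in\A$ satisfies $Y\subseteq A$ and $\sum_{b\in A\setminus Y}z_b\le\frac2s\sum_{b\in\FF}z_b$.
\end{lemma}

For each $v\in\FF^m$, $j\in[D]$ and $A\in\A$ we create the objective
\[
f_{v,j,A}(S)=1-\prod_{b\notin A}\mathbf 1[(v,j,b)\notin S]\ \prod_{b\in A}\big(1-z_{v,b}(S)\big).
\]

\begin{proposition}\label{prop:hard}
The objectives are monotone and submodular. There are at most $(8s)^\ell p^{2m}$ of them, and $n\le p^{2m+d}$. Let $\alpha_0=1-\exp(-14\ell\ln s/s)$.
\begin{enumerate}
\item[(i)] If some polynomial belongs to every $X_v$, then $\OPT=1$.
\item[(ii)] If the sets $X_v$ are pairwise disjoint, then every set of size at most $\ell r$ has value at most $\alpha_0$.
\item[(iii)] Statements (a)--(c) of Theorem~\ref{thm:lower} hold for these instances, with $\alpha_0$ in place of $\alpha$ and with the bound $\Omega(|\Q|/p^m)$.
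\end{enumerate}
\end{proposition}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Results from the literature}

\begin{fact}[Threshold greedy \cite{BV,PST}]\label{fact:greedy}
For a monotone submodular function $g$ with $g(\emptyset)=0$, threshold greedy with step $1/10$ evaluates $g$ at $O(n\log n)$ sets. It is deterministic and returns a feasible set $G$ with $g(G)\ge\frac13\max_{O\in\I}g(O)$.
\end{fact}

Indeed, for a maximizer $O$, the exchange argument of \cite[Corollary 1]{PST} gives $g(O)\le g(G)+\frac{10}9g(G)+\frac19g(O)$. The last term pays for the elements below the final threshold.

\begin{fact}[Rounding]\label{fact:round}
Let $G_1,\dots,G_N$ be feasible, let $x=\frac1N\sum_t\mathbf 1_{G_t}$, and let $g\ge0$ be monotone and submodular with all gains at most $\theta$. Let $F$ be the expected value of $g$ on a set that contains each element $e$ independently with probability $x_e$. Then $F\ge(1-1/\ee)\frac1N\sum_tg(G_t)$ \cite{CCPV}. Swap rounding of $x$ does not evaluate $g$, and returns a feasible set $R$ with $\Pr[g(R)\le F/2]\le\exp(-F/(32\theta))$ \cite[Theorem 1.4]{CVZ}.
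\end{fact}

For two functions on $\FF^m$, let $\agr$ denote the fraction of points at which they agree. Let $\agr_L$ denote the same fraction on a line $L$.

\begin{fact}[{Line--point test \cite[Theorem 1.5]{HKSS}}]\label{fact:ldt}
There is an absolute constant $c_0>0$ such that the following holds whenever $(d/p)^{c_0}<\xi<1/2$. Let $\phi:\FF^m\to\FF$, and let $\pi_L$ be a polynomial of degree at most $d$ on each line $L$. If the average of $\agr_L(\pi_L,\phi)$ over $L\in\LL$ is at least $2\xi$, then $\agr(Q,\phi)\ge\xi$ for some $Q\in\Q$.
\end{fact}

\begin{fact}[{Disjointness \cite[Theorem 1.2]{Gro}}]\label{fact:disj}
Suppose $P$ parties hold subsets of a set of size $M$. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. A randomized blackboard protocol that distinguishes these cases with a sufficiently small constant error uses $\Omega(M/P)$ bits.
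\end{fact}

\subsection{Proof of Proposition \ref{prop:phase}}

\begin{proof}
Computing the heavy sets takes $k(n+1)$ calls, and each of the $N$ iterations takes $O(nk\log n)$. The loop is deterministic, and the weights stay positive.

Suppose $\gamma\le\OPT$ and let $O$ be optimal. The choice of $B_t$, inequality \eqref{eq:key} and Fact~\ref{fact:greedy} give
\[
\sum_{i\in I}w_i\mu_i(B_t)\le\sum_{i\in I}w_i\mu_i(O)\le\sum_{i\in I}w_ig_i(O)\le3\sum_{i\in I}w_ig_i(G_t).
\]
This holds for any nonnegative weights, so a rejection implies $\OPT<\gamma$. For fixed weights, the test in line~\ref{line:test} depends only on the values $f_i(S)$ and $f_i(S+e)$ and on one greedy run. Every instance with these $O(nk\log n)$ values fails the same test, so they form a certificate.

Now suppose that the algorithm does not reject. Then $\sum_iw_i$ never increases, so every final weight is at most $k$. For $\mu\in\{0,1\}$ and $g\in[0,1]$,
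\[
1+\mu/6-g/2\ge(1+\mu/6)(1-g/2)\ge\exp(\mu/7-g).
\]
Fix $i\in I$, and let $\bar\mu$ and $\bar g$ be the averages of $\mu_i(B_t)$ and $g_i(G_t)$ over $t$. Taking the logarithm of the final weight gives
\[
\bar\mu/7-\bar g\le(\ln k)/N\le\rho/14 .
\]
If $\bar\mu\le\rho$, then all $a$ sampled sets miss $H_i$ with probability at most $\rho^a$. Otherwise $X$ contains a heavy element, and $h_i(X)\ge\theta$.

If $\bar\mu>\rho$, then $\bar g\ge\rho/14$. All gains of $g_i$ are at most $\theta$, so Fact~\ref{fact:round} applies with $F\ge(1-1/\ee)\rho/14\ge\rho/23$. Hence $h_i(X)\ge g_i(R)>\rho/46\ge\theta$, except with probability at most
\[
\exp\big(-\rho/(736\,\theta)\big)=\rho^u\le\rho^a .
\]
The claim follows because $\Delta_i(S\cup X)=(1-h_i(X))\Delta_i(S)$. For $i\notin I$ both deficits are zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $\rho=1/(50q)$ and $u=4\ln q$, and take $\theta$ as in Proposition~\ref{prop:phase}. Let
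\[
P=\lceil(\ell-1)/u\rceil,\qquad b=\lceil(\ell-1)/u^2\rceil,
\]
so that $1\le b\le P\le\ell-1$. Split $\ell$ into $P$ positive integers $a_1+1,\dots,a_P+1$ that are as equal as possible. Then $a_j\le\lceil\ell/P\rceil-1\le(\ell-1)/P\le u$. Since $\ln(1/\rho)\le5\ln q$, we have $b\theta\ge2\lambda$ if $c$ is a small enough absolute constant.

\emph{One target.} A \emph{run} starts from $S=\emptyset$ and executes $P$ phases, with $a=a_j$ in phase $j$. It adds the output of each phase to $S$, and stops if a phase rejects. A completed run produces a union of $\ell$ feasible sets. Say that phase $j$ \emph{fails for $i$} if it is executed, does not reject, and leaves $\Delta_i$ above $1-\theta$ times its previous value. Given any history, this has probability at most $\rho^{a_j}$.

Suppose a completed run ends with $\Delta_i(S)>\ee^{-b\theta}\gamma$. Then some $P-b+1$ phases all fail for $i$. Their parameters $a_j$ sum to at least $\ell-P-(b-1)u=\ell-1-W$, where
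\[
W=(P-1)+(b-1)u\le\frac{2(\ell-1)}u=\frac{\ell-1}{2\ln q}\le\frac{\ell-1}2 .
\]
Take a union bound over $i$ and over the set of failing phases, and use $k\le q^{\ell-1}$. The probability that this happens for some $i$ is at most
\[
k\,2^P\rho^{\ell-1-W}\le2^{\ell-1}q^W50^{-(\ell-1)/2}\le\big(2\sqrt{\ee/50}\big)^{\ell-1}\le\frac12 .
\]
We repeat the run until it rejects or returns a set of value at least $(1-\ee^{-2\lambda})\gamma$, which we check with $k$ calls. The expected number of runs is at most two, and each makes $O(nk\,q\ell\log n\log k)$ calls. This proves the second statement of the theorem.

\emph{Search over targets.} From the singleton values compute
\[
\beta=\max_{\emptyset\ne B\in\I}\ \min_i\ \max_{e\in B}f_i(\{e\}).
\]
Monotonicity and subadditivity give $\beta\le\OPT\le n\beta$, so we may assume $\beta>0$. Consider the targets $\gamma_j=\beta(1+\ee^{-\lambda})^j$, from $j=0$ up to the first one above $n\beta$. There are $O(\ee^\lambda\log n)$ of them. The first cannot be rejected, and the last exceeds $\OPT$. Binary search therefore finds, in $O(\ell+\log\log n)$ steps, an index $j$ such that we hold a solution for $\gamma_j$ and know that $\OPT<\gamma_{j+1}$. The value of this solution is at least
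\[
\frac{1-\ee^{-2\lambda}}{1+\ee^{-\lambda}}\OPT=(1-\ee^{-\lambda})\OPT .\qedhere
\]
\end{proof}

\subsection{Additional proofs for Section \ref{sec:hard}}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $t=2/\sigma$, an integer. For $S\subseteq U$ and $J\subseteq\Q$ put
\[
\Phi(S,J)=\frac1\tau\Big|S\cup\bigcup_{Q\in J}C_Q\Big|-(1-\sigma)|J|,\qquad
\psi^X(S)=\min\Big\{1,\min_{J\subseteq\Q\setminus X,\ |J|\le t}\Phi(S,J)\Big\}.
\]
The function $\Phi$ is monotone in $S$, so $\psi^X$ is monotone. If $j=|J|\le2t$, then $j\sigma\le4$, and inclusion--exclusion gives
\begin{equation}\label{eq:Phi}
\Phi(S,J)\ge\Phi(\emptyset,J)\ge j\sigma-\binom j2\frac{\sigma^2}4\ge\frac{j\sigma}2 .
\end{equation}
In particular $\psi^X\ge0$.

We check that $\psi^X(S)+\psi^X(S')\ge\psi^X(S\cup S')+\psi^X(S\cap S')$. If a term on the left equals $1$, this follows from monotonicity and $\psi^X\le1$. Otherwise let $J$ and $J'$ attain the two inner minima. Since $\Phi$ is a coverage function minus a modular function,
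\[
\Phi(S,J)+\Phi(S',J')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').
\]
The last term is at least $\psi^X(S\cap S')$. If $|J\cup J'|\le t$, the first term on the right is at least $\psi^X(S\cup S')$ by definition. If $t<|J\cup J'|\le2t$, it is at least $1$ by \eqref{eq:Phi}, which also suffices.

Taking $J=\emptyset$ gives (i). For $Q\notin X$, taking $J=\{Q\}$ gives $\psi^X(C_Q)\le\sigma$. For $Q\in X$ we have $\Phi(C_Q,\emptyset)=1$. Every nonempty admissible $J$ omits $Q$, so \eqref{eq:Phi} gives
\[
\Phi(C_Q,J)=\Phi(\emptyset,J\cup\{Q\})+1-\sigma\ge1 .
\]
This proves (ii). For (iii), fix a set $J$ attaining the inner minimum for $\psi^\emptyset(S)$. If $Q\notin J$, then $J$ is admissible for $\psi^{\{Q\}}(S)$ and is still a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
We use the Johnson bound in the following form. If $N$ events have probability at least $\beta$ each, and any two intersect with probability at most $\beta^2/2$, then $N\le2/\beta$. Indeed, let $\Sigma\ge N\beta$ be the sum of their probabilities. Cauchy--Schwarz gives $\Sigma^2\le\Sigma+N^2\beta^2/2\le\Sigma+\Sigma^2/2$, so $\Sigma\le2$.

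For each point $v$, let $\phi(v)$ be a value $b$ that maximizes $z_{v,b}(S)$. Let
\[
\Q_0=\{Q\in\Q:\agr(Q,\phi)\ge\xi/2\}.
\]
Distinct polynomials agree on at most a fraction $d/p\le\xi^2/8$ of the points, so $|\Q_0|\le4/\xi=T$. Let $S'$ consist of the elements $(L,\pi)\in S\cap E$ such that $\pi\ne Q|_L$ for all $Q\in\Q_0$. Every other element of $S\cap E_v$ lies in $C_{v,Q}$ for some $Q\in\Q_0$. By subadditivity and Lemma~\ref{lem:rank}(i),
\[
z_{v,\phi(v)}(S)\le\sum_{Q\in\Q_0}\psi_v(C_{v,Q})+\frac{|S'\cap E_{v,\phi(v)}|}\tau .
\]
Each polynomial belongs to at most one $X_v$. Averaging over $v$, and using Lemma~\ref{lem:rank}(ii) and $p^m\tau=p|\LL|$, we get
\begin{equation}\label{eq:split}
\EE_v\,z_{v,\phi(v)}(S)\le T\sigma+\frac T{p^m}+\frac1{|\LL|}\sum_{(L,\pi)\in S'}\agr_L(\pi,\phi).
\end{equation}

To bound the sum we erase $\Q_0$ from $\phi$, as is usual in list decoding. Put $\phi'(v)=v_1^{d+1}$ if $\phi(v)=Q(v)$ for some $Q\in\Q_0$, and $\phi'(v)=\phi(v)$ otherwise. Consider any $Q\in\Q$. It agrees with $v_1^{d+1}$ on at most a fraction $(d+1)/p\le\xi/2$ of the space. The points that were not overwritten and at which $Q=\phi$ form a fraction less than $\xi/2$: if $Q\in\Q_0$ there are none, and otherwise this holds by the definition of $\Q_0$. Thus $\agr(Q,\phi')<\xi$ for all $Q\in\Q$.

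Let $M_L$ be the maximum of $\agr_L(\pi,\phi')$ over polynomials $\pi$ of degree at most $d$ on $L$. By Fact~\ref{fact:ldt}, the average of $M_L$ over all lines is less than $2\xi$.

For $(L,\pi)\in S'$, the polynomial $\pi$ agrees with each $Q\in\Q_0$ on at most $d$ points of $L$. Hence
\[
\agr_L(\pi,\phi)\le\agr_L(\pi,\phi')+Td/p .
\]
Since $d/p\le\zeta^2/2$, at most $2/\zeta$ polynomials on a line $L$ have agreement above $\zeta$ with $\phi'$, and each has agreement at most $M_L$. Together with $|S'|\le\Lambda|\LL|$, this bounds the right side of \eqref{eq:split} by
\[
T\sigma+\frac T{p^m}+\frac{\Lambda Td}p+\Lambda\zeta+\frac{4\xi}\zeta .
\]
Each of the five terms is at most $\delta/5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Draw $M=\lceil12s^{y+1}(y+2)\ln p\rceil$ independent subsets of $\FF$, each containing every value independently with probability $1/s$. Since $s^y\le(\ee^2s)^\ell\le(8s)^\ell$ and $y+2\le4\ell$, condition \eqref{eq:p} gives $M\le(8s)^\ell p$.

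Put $\nu=Ms^{-y}$. By Chernoff's bounds, a fixed set of size $y$ lies in fewer than $3\nu/4$ of the subsets with probability at most $\exp(-\nu/32)$. A fixed set of size $y+1$ lies in more than $3\nu/(2s)$ of them with probability at most $\exp(-\nu/(12s))$. Both bounds are at most $p^{-(y+2)}$, so there is an outcome in which none of these events occurs.

Fix this outcome. Given $Y$, choose $A$ uniformly among the drawn subsets that contain $Y$. Every $b\notin Y$ lies in $A$ with probability at most $2/s$, and the claim follows by averaging.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Every factor in the definition of $f_{v,j,A}$ is nonnegative, nonincreasing and supermodular. A product $\chi\chi'$ of two such functions has the same properties, because its loss on adding $e$ equals
\[
\big(\chi(S)-\chi(S+e)\big)\chi'(S)+\chi(S+e)\big(\chi'(S)-\chi'(S+e)\big),
\]
which is nonnegative and nonincreasing in $S$. So the objectives are monotone and submodular.

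Let $\omega=Dp^m/|\LL|=Dp/\tau$. Then $\ln s\le\omega\le\ln s+1$ and $r=(1+\omega)|\LL|$. We have $|\LL|\le2p^{2m-2}$, and hence $Dp^m\le p^{2m-1}$. The number of objectives is $Dp^m|\A|\le(8s)^\ell p^{2m}$, and $n=|\LL|p^{d+1}+Dp^{m+1}\le p^{2m+d}$.

\emph{Part (i).} Let $Q$ belong to every $X_v$. Let $O$ consist of all elements $(L,Q|_L)$ and all selectors $(v,j,Q(v))$, so $|O|=r$. If $Q(v)\notin A$, a selector gives $f_{v,j,A}(O)=1$. If $Q(v)\in A$, the same conclusion follows from $z_{v,Q(v)}(O)=\psi_v(C_{v,Q})=1$.

\emph{Part (ii).} Let $|S|\le\ell r$. For each point $v$ put
\[
x_v=|S\cap E_v|/\tau,\qquad y_v=\min_{j\in[D]}|\{b:(v,j,b)\in S\}|,\qquad z_v=\max_bz_{v,b}(S).
\]
Then $\EE_vx_v=|S\cap E|/|\LL|$ and $\omega\,\EE_vy_v\le|S\setminus E|/|\LL|$. Since $\ell(1+\omega)+1\le\Lambda$, Lemma~\ref{lem:sound} applies and gives $\EE_vz_v\le\delta$. Therefore some point $v$ satisfies
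\[
x_v+\omega y_v+z_v/\delta\le\ell(1+\omega)+1\le\Lambda .
\]
At this point $x_v\le\Lambda$ and $z_v\le1/(2s)$. Also $y_v\le\ell+(\ell+1)/\omega\le\ell(1+2/\ln s)$, so $y_v\le y$.

Choose $j$ attaining $y_v$, and a set $Y$ of size $y$ that contains every $b$ with $(v,j,b)\in S$. By Lemma~\ref{lem:rank}(i), $\sum_bz_{v,b}(S)\le x_v$. Lemma~\ref{lem:filter} gives $A\in\A$ with $Y\subseteq A$ and
\[
\sum_{b\in A}z_{v,b}(S)\le yz_v+\frac{2x_v}s\le\frac{\ell+2\Lambda}s\le\frac{7\ell\ln s}s .
\]
The set $S$ contains no selector $(v,j,b)$ with $b\notin A$. Since $1-z\ge\exp(-2z)$ for $0\le z\le1/2$, we conclude that $f_{v,j,A}(S)\le\alpha_0$.

\emph{Part (iii).} The \emph{null} instance has $X_v=\emptyset$ for all $v$, and the instance \emph{planted at $Q$} has $X_v=\{Q\}$ for all $v$. Part (ii) applies to the first and part (i) to the second. A function value depends on at most $p$ values of $\psi_v$. By Lemma~\ref{lem:rank}(iii), it is the same in the null and planted instances for all but $2p/\sigma\le p^2$ choices of $Q$. A certificate that $\OPT<1$ in the null instance must exclude every planted instance, so it has size at least $|\Q|/p^2$. This proves (b).

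For (a), take an algorithm that makes at most $N$ calls. Fix its random choices and run it on the null instance. Its answers change for at most $Np^2$ planted polynomials. The value of its output depends on $p^{m+1}$ numbers $z_{v,b}$, so this value changes for at most $p^{m+2}$ planted polynomials. For every other $Q$, the algorithm returns the same set with the same value, and fails by (ii). Averaging over $Q$ and the random choices gives $\frac23|\Q|\le Np^2+p^{m+2}$. Since $\binom{m+d}m\ge2m+2$, we get $N=\Omega(|\Q|/p^2)$.

For (c), take an input to Fact~\ref{fact:disj} with one party for each point $v$, holding $X_v\subseteq\Q$. This party knows all the objectives $f_{v,j,A}$, so the parties can simulate the given protocol. Each then announces whether all its objectives exceed $\alpha_0$ on the output. They accept if all say yes and the output has size at most $\ell r$. By (i), they accept with probability at least $2/3$ if there is a common polynomial. By (ii), they never accept disjoint inputs. A constant number of repetitions and Fact~\ref{fact:disj} give the bound $\Omega(|\Q|/p^m)$. The $O(p^m)$ announcements are negligible because $|\Q|\ge p^{2m+2}$.
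\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:threshold}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C_2=8\cdot2^{12C_1}$ and $C=14C_2$. Apply Proposition~\ref{prop:hard} with $s=q/C_2\ge8$, $m=2$ and $d=\lceil s\ell\rceil$. Then $\alpha_0\le\alpha$ and $p\le(s\ell)^{3C_1}$. Using $\ell\le2^\ell$, the number of objectives is at most
\[
(8s)^\ell(s\ell)^{12C_1}\le(C_2s)^{\ell+12C_1}\le q^{\ell+C}=k .
\]
We repeat objectives until there are exactly $k$. The lower bound is $\Omega(|\Q|/p^2)=p^{\Omega(d^2)}$. Finally, $n\le p^{d+4}$ and $k=q^{\ell+C}\le p^{O(d)}$, so this bound is $(nk)^{\Omega(d)}=(nk)^{\Omega(q\ell)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Put $x=\ln k/\ln(1/\epsilon)$ and $\ell_0=\ln k/\ln x$. Under either assumption on $\epsilon$, both $x$ and $\ell_0$ tend to infinity, and $x=O(\ln k)$.

For $\ell=(1+\eta+o(1))\ell_0$, Theorem~\ref{thm:upper} has $q=x^{1/(1+\eta)+o(1)}$. Hence $\lambda=(\ln k)/x^{1/(1+\eta)+o(1)}\ge\ln(1/\epsilon)$ for large $k$, and the number of calls is $nk\cdot\mathrm{polylog}(nk)$. For fixed $\epsilon$ we have $\ell_0=(1+o(1))\ln k/\ln\ln k$, which proves (a).

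For $\ell=\lfloor(1-\eta)\ell_0\rfloor$, Theorem~\ref{thm:lower} has $q=x^{1/(1-\eta)+o(1)}\to\infty$. Hence $C\ell\ln q/q\le C(\ln k)/q<\ln(1/\epsilon)$ for large $k$, and value $(1-\epsilon)\OPT$ needs superpolynomially many calls. Together with the previous paragraph, this proves the last statement of the corollary.

For (b), apply Proposition~\ref{prop:hard} with
\[
\ell=\Big\lfloor\frac{(1-\eta)\ln k}{\ln\ln k}\Big\rfloor,\qquad s=\ln k\cdot\ln\ln k,\qquad m=d=\Big\lfloor\frac{\eta\ln k}{18C_1\ln\ln k}\Big\rfloor .
\]
For large $k$ we have $\alpha_0=O(1/\ln\ln k)<\epsilon$. Also $p\le(\ln k)^{3C_1}$, so $n\le p^{3m}\le k^{\eta/2}$. Since $(8s)^\ell=k^{1-\eta+o(1)}$, there are at most $k$ objectives. As $\binom{2m}m-m\ge2^m$, the number of calls is $\Omega(p^{2^m})\ge\exp(k^{\Omega(\eta/\log\log k)})$.
\end{proof}

\end{document}
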